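# The Threshold for Assembling a Sparse Network out of Ambiguously Named Patches

Claude

*Autonomous unpublished manuscript*

***Abstract*— Each of $n$ people reports their contacts by name, and many people share each name. We determine how long the names must be for the network to be assembled from these reports with $o(n)$ errors. Names are independent uniform strings of $\beta\log_2 n$ bits, $0<\beta<1$, and are reported correctly. The network may have *any* known distribution with uniformly integrable degrees. We prove that, away from the critical exponent, counting is the only obstruction. Assembly fails when some partial solution leaves more entropy than there are name bits on its missing identifications, and otherwise it succeeds. Below the threshold, the same principle determines which edges can be recovered.**

**We evaluate the principle in three settings. If the unlabeled graph is known, every edge has an explicit critical exponent, the inverse of its *cohesion*. For a class of well-mixed models, which includes lattices, small worlds and Erdős–Rényi graphs, a polynomial-time algorithm that does not know the model attains the optimal exponents. For the triadic-closure model $G(n,p;q)$ with constant $np$, the transition occurs at $\beta\sim 1/(2npq)$ as $npq$ grows. Outside the well-mixed class, our optimal estimators are not claimed to be efficient.**

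## I. Introduction

A social network is often known only through local reports, such as contact lists, letters or author lists. These reports refer to people by name, and a name rarely singles out one person. To assemble the network, one must decide which occurrences of a name refer to the same node.

Yartseva, Simões and Grossglauser [17] posed this problem and asked how far structure can make up for poor labels. They treated the extreme case of no labels, and showed that their clustered model $G(n,p;q)$ can be assembled from its egonets in a regime where the mean degree is at least of order $\log^2 n$. Their question is most pressing when degrees stay bounded. The shape of an egonet then carries only $O(1)$ bits, so names and structure have to be used together. In this paper we find the name length that is needed, for every sparse network model.

Earlier thresholds concern particular models. Mossel and Ross [14] introduced graph shotgun assembly, and unlabeled Erdős–Rényi graphs have since been studied in [6], [8], [10]. Polynomially many labels appear in the labeled binary tree of [14] and in the random jigsaw puzzle, whose critical exponent was found in [2], [15]. These results give exact recovery, which is stronger than our criterion. In entity resolution, relational evidence is a standard tool [1], and limits have been studied for individual descriptions and records [7], [9].

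The work closest in spirit is that of Lee, Pernice, Rajaraman and Zadik [12]. They use expectation thresholds [5], [11] to describe the recovery of a subgraph planted in independent noise. Their answer is sharp for weakly dense subgraphs, and holds up to a constant for general planted families. To the best of our knowledge, no such principle was known for assembly.

The difficulty is that coincidences between names are strongly dependent. All the names together contain about $\beta n\log n$ random bits, whereas there may be $n^{Cn}$ wrong assemblies with $C$ large. A union bound over assemblies is therefore useless. On a lattice one can work inside small windows [2], but a general network need not have informative windows.

### Main Results and Outline

Section II describes assembly as the recovery of a partition $\Pi$ of the name occurrences into $n$ blocks, one for each node. A *partial assembly* $F$ is a random refinement of $\Pi$. It lacks $|F|-n$ identifications.

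Section III contains the main result. For every sparse model with independent uniform names, the critical exponent for assembly with $o(n)$ errors is the asymptotic maximum of
$$\frac{H(\Pi\mid F)}{(\mathbb E|F|-n)\log n}$$
over partial assemblies that lack linearly many identifications. This expression involves only the network model. We derive it from a formula for the entropy of the data, which also identifies what is recoverable below the threshold. The patches in this section need not be egonets.

Section IV makes the result explicit for egonets, in terms of a graph parameter that we call cohesion. It also gives a polynomial-time algorithm and proves it optimal for well-mixed models. One consequence is that the clustering coefficient does not govern the threshold. Section V treats $G(n,p;q)$ with $np$ constant and $npq$ large.

## II. Formal Statement of the Named Assembly Problem

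Logarithms are binary, $H$ is Shannon entropy, and limits are taken as $n\to\infty$. All exponents $\beta,\beta_\pm,\gamma$ are constants in $(0,1)$.

**Definition 1 (Named mentions):** Let $\Pi$ be a random family of $n$ disjoint nonempty subsets of $[n]^2$. Its members are the *true blocks*, and their elements are the *mentions*. We assume throughout that $\Pi$ is *sparse*:
$$\tau(L):=\limsup_{n}\frac1n\,\mathbb E\sum_{B\in\Pi}|B|\,\mathbf 1_{\{|B|>L\}}\longrightarrow 0\qquad(L\to\infty).$$
Each true block receives an independent uniform infinite bit string. Its *name* at exponent $\beta$ consists of the first $\ell=\lceil\beta\log n\rceil$ bits, so there are $K=2^\ell$ possible names. The data $Y_\beta$ is the set of mentions, each with the name of its block.

**Definition 2 (Named egonets):** Let $G=([n],E)$ be a random graph. Patch $v$ lists the closed neighborhood $N[v]$, with its *center* $v$ first and the other nodes in uniformly random order. The mention $(v,i)$ is the $i$th entry of patch $v$. The true block of $w$ consists of the mentions that refer to $w$. Sparsity then means that the degrees are uniformly integrable.

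An *estimator* sees only $Y_\beta$. An *observer* also sees the edges inside every patch and any further side information of entropy $o(n\log n)$. It outputs a list $\hat E$ of at most $n^{1+o(1)}$ node pairs. Both may use the law of $G$ and independent randomness.

Our positive results concern estimators and our negative results concern observers. They therefore hold under the edge-sampling noise of [17], at every sampling rate.

**Definition 3 (Partial assembly):** A *partial assembly* is a random partition $F$ of the mentions that refines $\Pi$. It may depend on the names and on additional randomness. With $|F|$ its number of blocks, put
$$\operatorname{cost}_\beta(F)=\frac{H(F)}{n\log n}+\beta\,\frac{\mathbb E|F|}{n},\qquad \Phi(\beta)=\min_F\operatorname{cost}_\beta(F).$$
We call $F$ *$\varepsilon$-optimal at $\beta$* if $\operatorname{cost}_\beta(F)\le\Phi(\beta)+\varepsilon+o(1)$, and *optimal* if this holds with $\varepsilon=0$.

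The cost depends only on the law of $F$, so $\Phi$ is a property of the model alone.

Two mentions are *linked* by a partition if they share a block. Let $F\vee F'$ be the partition generated by the links of $F$ and $F'$, and set
$$\Delta(F,F')=|F|-|F\vee F'|.$$
This is the number of merges that $F'$ adds to $F$. At most $2\Delta(F,F')$ blocks of $F$ take part in them. An estimator $\hat F$ is *almost exact* if $\mathbb E[\Delta(\hat F,\Pi)+\Delta(\Pi,\hat F)]=o(n)$.

**Lemma 4:** Let $\psi(\delta)=\inf_L\,(L\delta+\tau(L))$, which tends to $\psi(0)=0$ as $\delta\to0$.

1) A random set of blocks of a partial assembly, of expected cardinality at most $\delta n+o(n)$, contains in expectation at most $\psi(\delta)n+o(n)$ mentions.
2) $\mathbb E\sum_{B\in\Pi}|B|\log|B|=o(n\log n)$. Hence $H(F\mid\Pi)=o(n\log n)$, uniformly over partial assemblies.
3) For egonets, the edges inside the patches have entropy $o(n\log n)$.

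*Proof:* See Appendix VIII. ∎

## III. Assembly under an Arbitrary Model

One way to describe the data is to describe a partial assembly and then give one name for each of its blocks. Thus
$$H(Y_\beta)\le H(F)+\ell\,\mathbb E|F|.\tag{1}$$
If an incomplete $F$ is substantially cheaper than $\Pi$, the data has too little entropy to determine $\Pi$. We show that this is the only obstruction. Define
$$\beta^*=\sup_{\delta>0}\ \limsup_n\ \sup_{F:\ \mathbb E|F|\ge(1+\delta)n}\ \frac{H(\Pi\mid F)}{(\mathbb E|F|-n)\log n},$$
where an empty supremum is zero.

**Theorem 5:** For every sparse model, an almost exact estimator exists if $\beta>\beta^*$ and does not exist if $\beta<\beta^*$.

The main step is that (1) is always tight.

**Theorem 6:** For every sparse model, $H(Y_\beta)=(\Phi(\beta)+o(1))\,n\log n$.

We first give the key lemma, and then prove the two theorems.

### A. Missing Entropy Reveals Links

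The lemma says that either the names on the blocks of $F$ look independent, or further true links can be described almost for free. Its proof reveals the mentions in small batches with a common name. A few revealed blocks make each batch nearly independent; this is the pinning method of [13], [16]. Within a batch, the remaining problem is a local count.

**Lemma 7:** Suppose that every true block has at most $L$ mentions, and write $Y=Y_\beta$. For every partial assembly $F$ there is a partial assembly $F'$, obtained by merging blocks of $F$, such that
$$H(F'\mid Y,F)=O(n\log\log n),\tag{2}$$
$$H(Y\mid F)\ge \ell\,\mathbb E|F|-L\ell\,\mathbb E(|F|-|F'|)-o(n\log n).\tag{3}$$
The error terms depend only on $L$ and $\beta$.

*Proof:* Call the blocks of $F$ *atoms*, and regard each true block as a set of at most $L$ atoms. List the true blocks by increasing name as $X_1,\dots,X_n$, breaking ties uniformly with fresh randomness. Then $\sum_i|X_i|=|F|$. Let $n_x$ be the number of true blocks named $x$, and let $\mathbf n=(n_x)_x$. Set
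$$m=\Big\lceil\frac{n}{K\log^3n}\Big\rceil,\qquad J=\lceil\log^2n\rceil,\qquad \theta=\frac mn\,2^{\sqrt{\log n}}.$$
Note that $\log(1/\theta)=\ell-o(\log n)$.

Cut the positions of each name into consecutive *batches* of $m$ positions, ignoring the remainder. The first $J$ batches of each name are *reserved*, and the others are *active*. At most $K(J+1)m=O(n/\log n)$ positions are not active. For each name $x$, draw an independent uniform $t_x\in\{0,\dots,J-1\}$.

The *transcript* $\mathcal T$ begins with $F$ and $\mathbf n$. For each name $x$ that has active batches, in increasing order, it then lists:

- the number $t_x$;
- the true blocks in the first $t_x$ batches;
- for each active batch $b$ in turn, the union $W_b$ of its blocks, as a set of atoms.

Let $\mathcal G_b$ be the part of the transcript that precedes $W_b$. Statements about a given batch are conditional on $\mathbf n$, and sums over batches are then averaged over $\mathbf n$.

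Given $(Y,F)$, the numbers $n_x,t_x$ and the listed blocks cost $O(n)$ bits. The batch of an atom named $x$ costs at most $\log(n_x/m+1)+1$ bits. A uniformly chosen true block shares its name with at most $n/K$ others on average, so Jensen's inequality gives
$$H(\mathcal T\mid Y,F)=O(n\log\log n).\tag{4}$$

*Step 1: batches are nearly independent.* Fix an active batch $b$ of name $x$. Let $U_1,\dots,U_m$ be its blocks, and let $\mu$ be their common law given $\mathcal G_b$.

Let $\mathcal G^-$ be $\mathcal G_b$ without $t_x$ and the listed blocks of name $x$. Given $\mathcal G^-$, the blocks in $b$ and in the reserved batches of $x$ are exchangeable and independent of $t_x$. Let $h_j$ be the entropy of one of them given $\mathcal G^-$ and $j$ others. Then $h_j$ is nonincreasing and $h_0=O(\log n)$. Hence
$$I(U_i;U_{<i}\mid\mathcal G_b)=\frac1J\sum_{t<J}(h_{tm}-h_{tm+i-1})\le\frac1J\sum_{t<J}(h_{tm}-h_{(t+1)m})=O\Big(\frac1{\log n}\Big).\tag{5}$$

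Call $U_i$ *regular* if its value $u$ satisfies $\mathbb P(U_i=u\mid\mathcal G_b,U_{<i})\le2\mu(u)$. The probability that this fails is at most twice the expected total variation distance between the two laws. By (5) and Pinsker's inequality, it is $O(1/\sqrt{\log n})$.

Let $W_b^*$ be the union of the regular blocks of $b$. For a nonempty set $C$ of atoms, put $\pi(C)=m\,\mu\{u:u\supseteq C\}$. Then
$$\mathbb P(C\subseteq W_b^*\mid\mathcal G_b)\le\sum_{\mathcal P}\ \prod_{C'\in\mathcal P}2\pi(C'),\tag{6}$$
where $\mathcal P$ runs over the partitions of $C$. To see this, assign the parts to distinct positions and expose the blocks in order. Whatever came before, a block is regular and contains $C'$ with probability at most $2\pi(C')/m$.

Call $C$ *heavy* for $b$ if $\pi(C)>\theta^{|C|}$. Call a block *light* if it has no heavy subset.

*Step 2: heavy atoms are rare.* Since $\sum_a\pi(\{a\})\le Lm$, at most $Ln2^{-\sqrt{\log n}}$ single atoms are heavy. Let $Q_b$ be the set of true blocks that contain such an atom. It obeys the same size bound. It is determined by $\Pi$, $F$, $\mathbf n$, $\mathbf t=(t_x)_x$ and the blocks that precede $b$. For a position $i$ of $b$, it follows that
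$$H(X_i\mid X_{<i},\Pi,F,\mathbf n,\mathbf t)\le1+\log n-\mathbb P(X_i\in Q_b)\big(\sqrt{\log n}-\log L\big).$$
At the other positions we use the bound $\log n$.

Given $(\Pi,\mathbf n,\mathbf t)$, the order of the blocks is uniform. The sum of these $n$ entropies is therefore at least $\log n!-H(F\mid\Pi)=n\log n-O(n)$. Hence the expected number of active blocks that contain a heavy atom is $O(n/\sqrt{\log n})$.

*Step 3: light blocks carry full entropy.* Let $A=(2L)^L$. By (6), a light $u$ with $|u|\le L$ satisfies $\mathbb P(u\subseteq W_b^*\mid\mathcal G_b)\le A\theta^{|u|}$. Apply Lemma 20, conditionally on $\mathcal G_b$, to
$$f(u,W)=|u|\log(1/\theta)\,\mathbf 1_{\{u\text{ light},\ u\subseteq W\}}.$$
Under the product of the laws of $U_i$ and $W_b^*$, we have $\mathbb E2^f\le1+A$. Therefore
$$I(U_i;W_b^*\mid\mathcal G_b)\ge\log(1/\theta)\,\mathbb E\big[|U_i|\,\mathbf 1_{\{U_i\text{ light and regular}\}}\big]-\log(1+A).$$
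Describing $W_b^*$ inside $W_b$ takes at most $Lm$ bits. By subadditivity of conditional entropy,
$$H(W_b\mid\mathcal G_b)+Lm\ \ge\ I(U_1,\dots,U_m;W_b^*\mid\mathcal G_b)\ \ge\ \sum_i\big[I(U_i;W_b^*\mid\mathcal G_b)-I(U_i;U_{<i}\mid\mathcal G_b)\big].$$
By the chain rule and (4), $\sum_bH(W_b\mid\mathcal G_b)\le H(Y\mid F)+O(n\log\log n)$. Let $\Lambda$ be the number of atoms in active, light, regular blocks. Using (5), we obtain
$$H(Y\mid F)\ge\ell\,\mathbb E\Lambda-o(n\log n).\tag{7}$$

*Step 4: the other blocks reveal links.* Let $C$ be an inclusion-minimal heavy set. Every partition of $C$ into two or more parts has $\prod\pi(C')\le\theta^{|C|}<\pi(C)$. So (6) gives $\mathbb P(C\subseteq W_b^*\mid\mathcal G_b)\le A\pi(C)$.

Let $\mathcal L_b$ be the family of minimal heavy sets inside $W_b^*$. Since $\sum_C\pi(C)\le2^Lm$, we have $\mathbb E|\mathcal L_b|=O(m)$.

Form $F'$ by merging the atoms of each $C\in\bigcup_b\mathcal L_b$ that lies within one true block. Given $\mathcal T$, we describe $F'$ by giving the sets $W_b^*$ and one bit for each member of each $\mathcal L_b$. This takes $O(n)$ bits on average, and with (4) it proves (2).

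An active regular block that is not light, and has no heavy atom, contains a member of $\mathcal L_b$ with at least two atoms. There are at most $|F|-|F'|$ such blocks. Inactive blocks, irregular blocks and blocks with a heavy atom number $o(n)$ in expectation. Hence
$$\mathbb E\Lambda\ge\mathbb E|F|-L\,\mathbb E(|F|-|F'|)-o(n),$$
and (7) gives (3). ∎

### B. Entropy of the Patches

*Proof:* [Theorem 6] The upper bound is (1). For the lower bound, suppose first that true blocks have at most $L$ mentions. Choose a partial assembly $F$ that minimizes
$$H(F\mid Y)+\sqrt{\log n}\ \mathbb E|F|.$$
A minimizer exists by compactness of the set of joint laws. The partition into singletons is a function of $Y$, and comparison with it gives $H(F\mid Y)\le Ln\sqrt{\log n}$. Comparison with the $F'$ of Lemma 7 gives
$$\sqrt{\log n}\ \mathbb E(|F|-|F'|)\le H(F'\mid Y,F)=O(n\log\log n).$$
Thus $\mathbb E(|F|-|F'|)=o(n)$, and (3) yields
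$$H(Y)=H(F)+H(Y\mid F)-H(F\mid Y)\ge H(F)+\ell\,\mathbb E|F|-o(n\log n).$$

In general, let $D$ be the list of true blocks with more than $L$ mentions. Then $H(D)\le(3\tau(L)+o(1))n\log n$. Truncate the model by deleting all but the first mention of each block in $D$. The truncated data is a function of $(Y,D)$. Restoring the deleted mentions turns a truncated partial assembly into one of $\Pi$, with the same number of blocks and at most $H(D)$ more entropy. Hence
$$H(Y)\ge(\Phi(\beta)-6\tau(L)-o(1))\,n\log n.$$
Let $L\to\infty$. ∎

### C. Feasibility of Assembly

**Lemma 8:** Let $F,F'$ be random partitions of the mentions such that $Y_\gamma$ is constant on the blocks of each. Suppose that $F$ has the law of a partial assembly that is $\varepsilon$-optimal at $\gamma$. Then $H(F\mid Y_\gamma)\le(\varepsilon+o(1))n\log n$, and for $\beta<\gamma$,
$$(\gamma-\beta)\,\mathbb E\Delta(F,F')\le\varepsilon n+\frac{H(F'\mid Y_\beta)}{\log n}+o(n).$$

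*Proof:* The first claim follows from $H(F\mid Y_\gamma)=H(F)+H(Y_\gamma\mid F)-H(Y_\gamma)$ and Theorem 6.

For the second, describe $F$, then $Y_\beta$, then $F'$, and finally the remaining name bits, once for each block of $F\vee F'$. This gives
$$H(Y_\gamma)\le H(F)+\big[\gamma\,\mathbb E|F|-(\gamma-\beta)\,\mathbb E\Delta(F,F')\big]\log n+H(F'\mid Y_\beta)+O(n).$$
Apply Theorem 6 to the left side. ∎

We can now show that the optimal partial assembly is precisely the recoverable part of $\Pi$.

**Theorem 9:** Consider any sparse model, and let $\beta_-<\beta<\beta_+$.

1) If $F$ is optimal at $\beta_-$, some estimator $\hat F$ based on $Y_\beta$ satisfies $\mathbb E\Delta(\hat F,F)=o(n)$ and $\mathbb E\Delta(\Pi,\hat F)=o(n)$.
2) If $F$ is $\varepsilon$-optimal at $\beta_+$, every partial assembly $F'$ with $H(F'\mid Y_\beta)=o(n\log n)$ satisfies $\mathbb E\Delta(F,F')\le\varepsilon n/(\beta_+-\beta)+o(n)$.

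*Proof:* Part 2 is immediate from Lemma 8.

For part 1, take $\gamma\in(\beta_-,\beta)$ and a minimizer $F_\gamma$ of $\operatorname{cost}_\gamma$. Draw $\hat F$ from the conditional law of $F_\gamma$ given $Y_\beta$. Then $(\hat F,Y_\beta)$ has the law of $(F_\gamma,Y_\beta)$, so $Y_\beta$ is constant on the blocks of $\hat F$.

The first claim of Lemma 8 shows that $H(F\mid Y_{\beta_-})$ and $H(\hat F\mid Y_\gamma)$ are $o(n\log n)$. The second claim, applied to the pair $(\hat F,F)$ and the exponents $\beta_-<\gamma$, gives $\mathbb E\Delta(\hat F,F)=o(n)$.

Let $s=(\beta-\gamma)\log n+O(1)$ be the number of name bits in $Y_\beta$ beyond those in $Y_\gamma$. These bits are constant on the blocks of $\Pi\vee\hat F$. Hence
$$ns=H(Y_\beta\mid\Pi,Y_\gamma)\le H(\hat F\mid Y_\gamma)+s\,\mathbb E|\Pi\vee\hat F|,$$
which gives $\mathbb E\Delta(\Pi,\hat F)=o(n)$. ∎

*Proof:* [Theorem 5] By Lemma 4,
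$$\operatorname{cost}_\gamma(F)-\operatorname{cost}_\gamma(\Pi)=\gamma\,\frac{\mathbb E|F|-n}{n}-\frac{H(\Pi\mid F)}{n\log n}+o(1).\tag{8}$$
Let $\beta^*<\gamma<\beta$ and $\delta>0$. If $\mathbb E|F|\ge(1+\delta)n$, then (8) is at least $-o(1)$. Otherwise it is at least $-O(\delta)-o(1)$, since each missing merge takes $O(\log n)$ bits to describe. So $\Pi$ is optimal at $\gamma$, and Theorem 9 gives an almost exact estimator.

Conversely, let $\hat F$ be almost exact. We obtain $\Pi\vee\hat F$ from $\hat F$ by listing $o(n)$ merges. We then obtain $\Pi$ by listing the true blocks that are merged in $\Pi\vee\hat F$, which contain $o(n)$ mentions by Lemma 4. Thus $H(\Pi\mid Y_\beta)=o(n\log n)$, and
$$H(Y_\beta)=H(\Pi)+n\ell-o(n\log n).$$
By (1), $\Pi$ is optimal at $\beta$. Then (8) forces $\beta\ge\beta^*$. ∎

For egonets, let $E(F)$ be the set of pairs $uv$ such that $F$ links a non-central mention in one of the patches $u,v$ to the center of the other. In particular, $E(\Pi)=E$.

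**Corollary 10:** Let $G$ be sparse and $\beta_-<\beta<\beta_+$. The following hold in expectation, with names at exponent $\beta$.

1) If $F$ is optimal at $\beta_-$, some estimator lists all but $o(n)$ edges of $E(F)$, together with $o(n)$ false pairs.
2) If $F$ is $\varepsilon$-optimal at $\beta_+$, every observer lists at most $\psi\big(2\varepsilon/(\beta_+-\beta)\big)n+o(n)$ edges of $E\setminus E(F)$.

*Proof:* For part 1, output $E(\hat F)$. The partition $\hat F$ has the law of a partial assembly, so each of its blocks contains at most one center, and Lemma 4 applies to it. A false pair comes from a mention whose true block is merged in $\Pi\vee\hat F$. A missed edge comes from a mention whose $\hat F$-block is merged in $\hat F\vee F$. There are $o(n)$ mentions of either kind.

For part 2, fix the observer's private randomness at its most favorable value. Let $F'$ link, for each edge $uv\in\hat E\cap E$, the mention of $v$ in patch $u$ to the center $v$, and the mention of $u$ in patch $v$ to the center $u$.

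Given $Y_\beta$, three things determine $F'$: the observer's further information, a subset of $\hat E$ of expected size $O(n)$, and the positions of these mentions in their patches. Each costs $o(n\log n)$ bits, by Lemma 4 and the bound on $|\hat E|$. Every listed edge outside $E(F)$ has a mention whose $F$-block is merged in $F\vee F'$. Apply Theorem 9 and Lemma 4. ∎

From now on, all counts of listed and missed edges are expectations.

## IV. Assembly of Named Egonets

Joining $r$ unrelated sets of patches takes $(r-1)\log n$ bits, and each repeated name saves $\beta\log n$ bits. This suggests the following parameter.

**Definition 11 (Cohesion):** For a partition $\mathcal P$ of a node set $S$, define
$$\operatorname{ov}(\mathcal P)=\sum_{C\in\mathcal P}|N[C]|-|N[S]|,\qquad\kappa(S)=\min_{|\mathcal P|\ge2}\frac{\operatorname{ov}(\mathcal P)}{|\mathcal P|-1}.$$
For an edge $e$, let $\kappa_k(e)$ be the maximum of $\kappa(S)$ over sets $S\supseteq e$ with $|S|\le k$. Its *cohesion* is $\kappa_n(e)$.

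A node mentioned by $j\ge1$ parts contributes $j-1$ to the overlap $\operatorname{ov}$. So the overlap does not decrease when parts are enlarged or edges are added. The ratio $\kappa(S)$ is an instance of the multivariate mutual information of [3], [4], and its connection with optimal partitions, used below, is known from [3].

### A. Networks of Known Shape

**Theorem 12:** Let $G$ be a uniformly random renumbering of a deterministic sparse graph $G_0$, and let $\beta_-<\beta<\beta_+$. Some estimator lists all but $o(n)$ of the edges with $\kappa_n(e)>1/\beta_-$, together with $o(n)$ false pairs. Every observer lists only $o(n)$ edges with $\kappa_n(e)<1/\beta_+$.

*Proof:* We first show that, for every exponent $\gamma$,
$$n\Phi(\gamma)=n+\min_{\mathcal P}\sum_{C\in\mathcal P}\big(\gamma|N[C]|-1\big)+o(n),\tag{9}$$
where $\mathcal P$ runs over the partitions of the nodes. Order every closed neighborhood of $G_0$. The *ranks* of a mention of $w$ in patch $u$ are the rank of $w$ in $N[u]$ and the rank of $u$ in $N[w]$. All ranks together cost $o(n\log n)$ bits.

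Given $F$, join two patches if they contain linked mentions, and let $\mathcal P$ consist of the connected components. Then $|F|\ge\sum_C|N[C]|$. The renumbering is determined by $F$, the ranks, and the position in $G_0$ of one patch from each component. Hence $H(F)\ge(n-\mathbb E|\mathcal P|)\log n-o(n\log n)$. This is the lower bound in (9).

Conversely, fix a minimizing partition $\mathcal P$ of $G_0$. Let $F_{\mathcal P}$ link the mentions of a node whenever their patches lie in the same part. Call a part *simple* if it has at most $k$ nodes, all of degree at most $k$. Only $O(n/k)$ parts are not simple.

To describe $F_{\mathcal P}$, mark one member of each simple part, list its other members, and give its links in $O(1)$ bits. For every remaining patch, give its position in $G_0$ and its ranks. This takes $(n-|\mathcal P|+O(n/k)+o(n))\log n$ bits. Letting $k\to\infty$ proves (9) and shows that $F_{\mathcal P}$ is optimal.

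The set $E(F_{\mathcal P})$ consists of the edges inside parts. Every part with at least two nodes has $\kappa\ge1/\gamma$, since otherwise splitting it would improve (9). Every $S$ with $\kappa(S)>1/\gamma$ lies in one part, since otherwise merging the parts that meet $S$ would improve (9). Apply Corollary 10 with $\gamma=\beta_-$ and $\gamma=\beta_+$. ∎

**Corollary 13:** If $G_0$ is $d$-regular and $d$-vertex-connected, with $d\ge2$ fixed, then all but $o(n)$ edges can be recovered for $\beta>1/d$, and only $o(n)$ edges for $\beta<1/d$.

*Proof:* For a partition of $[n]$ into $r$ parts, $\operatorname{ov}=\sum_C|N[C]\setminus C|$. A part with $N[C]\ne[n]$ contributes at least $d$. If $j\ge1$ parts have $N[C]=[n]$, together they contribute at least $(j-1)n$. Hence $\kappa([n])\ge d$.

For any $S$, the partition into singletons has overlap $(d+1)|S|-|N[S]|$. If $N[S]\ne[n]$, this is at most $d(|S|-1)$. Otherwise it is at most $d|S|$, and $|S|\ge n/(d+1)$. So every edge has cohesion $d+o(1)$. ∎

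### B. Cohesion Algorithm

Let $\widehat{\operatorname{ov}}$ be the overlap computed with distinct names in place of distinct nodes. It can be read from the data. Fix integers $k$ and $M$. Call a set $S$ of $2$ to $k$ patches *certified* if $\beta\,\widehat{\operatorname{ov}}(\mathcal P)>|\mathcal P|-1$ for every partition of $S$ into at least two parts.

The *cohesion algorithm* runs through the triples $(S,u,v)$ in which $S$ is certified, $u,v\in S$ are distinct, and a non-central mention of patch $u$ bears the name of $v$. It accepts the triple, and outputs $uv$, if both of the following hold:

- the pair $uv$ has not been output before;
- every patch of $S$ lies in fewer than $M$ accepted triples.

The search over small sets extends the window method of [2]. The cap $M$ limits the influence of nodes of high degree. The running time is $n^{k+O(1)}$, and the law of $G$ is not used.

**Theorem 14:** Let $G$ be sparse, and fix $k$ and $\varepsilon>0$. For every sufficiently large constant $M$, the algorithm outputs $o(n)$ false pairs and misses at most $\varepsilon n+o(n)$ edges with $\kappa_k(e)>1/\beta$.

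*Proof:* Call a patch *tame* if it mentions only nodes of degree at most $L$. Triples that contain another kind of patch produce at most $M\tau(L)n+o(n)$ outputs.

Join two tame patches if they mention a common node. This graph has bounded degree, so $O(n^r)$ sets of at most $k$ tame patches have $r$ components. Overlaps are integers, so the strict inequalities that define certification hold with a margin $\eta=\eta(k,\beta)>0$.

For $r\ge2$, apply Lemma 21 and Markov's inequality to the partition into components. A set is then certified with probability $O(n^{1-r-\eta})$. For $r=1$, a false pair requires two nodes of $N[S]$ to share a name, which has probability $O(1/K)$. Tame sets thus produce $o(n)$ false pairs. Letting $L\to\infty$ proves the first claim.

Now let $e\subseteq S$ with $|S|\le k$ and $\kappa(S)>1/\beta$. Since $\kappa(S)>0$, the set $N[S]$ lies within distance $2k$ of $e$. The edge is output unless names repeat in $N[S]$ or some patch of $S$ reaches the cap.

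By the first claim, $O(kn/M)+o(n)$ patches reach the cap. Apply Lemma 4(1) repeatedly. For large $M$ and $L$, at most $\varepsilon n+o(n)$ edges are within distance $2k$ of such a patch or of a node of degree above $L$. For the edges with no such high-degree node nearby, names repeat in $N[S]$ with probability $O(1/K)$. ∎

### C. Optimality for Well-Mixed Networks

**Definition 15 (Well-mixed model):** A sparse random graph is *well mixed* if, for every $\delta>0$, there are a constant $L$ and a random family $\mathcal B$ of nonempty node sets, called *groups*, such that:

- $(G,\mathcal B)$ is independent of the names;
- each group has at most $L$ nodes, and each node lies in at most $L$ groups;
- at most $\delta n+o(n)$ edges, in expectation, lie inside no group;
- $H(\mathcal B)\ge\mathbb E\sum_{B\in\mathcal B}(|B|-1)\log n-o(n\log n)$.

The last condition says that the groups are placed as randomly as possible. The edges inside them are arbitrary.

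**Proposition 16:** The following sparse models are well mixed.

1) A uniformly renumbered graph that, for every $\delta>0$, splits into bounded components after the deletion of $\delta n$ edges. Lattices and tori are examples.
2) $G(n,\lambda/n)$ and the random $d$-regular graph, for fixed $\lambda$ and $d$.
3) Any subgraph, chosen independently of the names, of the union of two independent well-mixed graphs. A ring lattice with random shortcuts is an example.

*Proof:* See Appendix IX. ∎

**Theorem 17:** Let $G$ be well mixed, $\beta<\beta_+$ and $\varepsilon>0$. There is a $k$ such that every observer at exponent $\beta$ lists at most $\varepsilon n+o(n)$ edges with $\kappa_k(e)<1/\beta_+$.

With Theorem 14, this shows that the cohesion algorithm, at any exponent above $\beta$, recovers whatever an observer can list at $\beta$, up to an arbitrarily small linear number of edges.

*Proof:* Write $\gamma=\beta_+$ and $Y=Y_\gamma$, and take $\mathcal B$ and $L$ for a small $\delta$. Assign each edge that lies inside a group to one such group. This defines a graph $G_B$ on each group $B$, with overlap function $\operatorname{ov}_B$.

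For $v\in B$, the *piece* $(v,B)$ consists of the mentions in patch $v$ of $v$ and its $G_B$-neighbors. Let $Z$ record the pieces of each patch, without their groups. Then $H(Z)=O(n)$. For a nonempty set $S$ of at most $L$ pieces, put
$$\hat D(S)=\max_{\mathcal P}\big(|\mathcal P|-1-\gamma\,\widehat{\operatorname{ov}}(\mathcal P)\big)\in[0,L],\qquad\Sigma=\sum_Sn^{-\hat D(S)},$$
where $\mathcal P$ runs over all partitions of $S$. Each piece shares a node with boundedly many others, so $O(n^r)$ sets $S$ have $r$ components. Applying Lemma 21 to these components gives $\mathbb E\Sigma=O(n)$.

Given $(Y,Z)$, consider the random family that contains each $S$ independently with odds $n^{-\hat D(S)}$. Let $S_B$ be the set of pieces of $B$. The true family $\{S_B\}$ has probability at least $e^{-\Sigma}\prod_Bn^{-\hat D(S_B)}$ under this law. Hence
$$H(\mathcal B\mid Y,Z)\le\mathbb E\sum_B\hat D(S_B)\log n+O(n).$$

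Let $\mathcal P_B$ maximize $|\mathcal P|-1-\gamma\operatorname{ov}_B(\mathcal P)$ over partitions of $B$. This maximum equals $\hat D(S_B)$ unless names repeat in $B$, which has probability $O(n^{-\gamma})$. The data determines all names, so $H(Y,\mathcal B)\ge H(\mathcal B)+\gamma n\log n$. With (1) and Definition 15, we get
$$n\Phi(\gamma)\ge\gamma n+\mathbb E\sum_B\big(|B|-|\mathcal P_B|+\gamma\operatorname{ov}_B(\mathcal P_B)\big)-o(n).$$

Let $F$ be generated by linking, for every $B$ and every $C\in\mathcal P_B$, the mentions of a common node in the pieces $(v,B)$ with $v\in C$. It has $n$ blocks that contain centers, $\operatorname{ov}_B(\mathcal P_B)$ further blocks for each group, and two singletons for each unassigned edge.

Given $Z$, each part is described by marking one piece, listing the others, and giving its links in $O(1)$ bits. So $H(F)\le\mathbb E\sum_B(|B|-|\mathcal P_B|)\log n+O(n)$, and $F$ is $2\delta$-optimal at $\gamma$.

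Every edge of $E(F)$ lies inside a part $C$ of some $\mathcal P_B$. By the choice of $\mathcal P_B$, this part has $\kappa(C)\ge1/\gamma$ in $G_B$, and hence also in $G$. Apply Corollary 10(2), with $k=L$ and $\delta$ small enough. ∎

**Remark 1:** Consider three well-mixed networks in which almost all degrees equal four.

| Network | Clustering coefficient | Critical $\beta$ |
|---|---|---|
| Random 4-regular graph | $0$ | $1/2$ |
| Union of two independent random triangle factors | $1/3$ | $1/3$ |
| Randomly numbered square torus | $0$ | $1/4$ |

The first two are locally a tree and a tree of triangles. For almost every edge $uv$, the set $\{u,v\}$ shows that $\kappa_k\ge2$ and $\kappa_k\ge3$, respectively. Separating the branch at $u$ from the rest gives the matching upper bounds. The last row is Corollary 13. Thus the clustering coefficient neither determines the threshold nor orders the models correctly.

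## V. Assembly of the $G(n,p;q)$ Model

In the model of [17], one draws a hidden graph $G_p\sim G(n,p)$. Each path $u,g,v$ in $G_p$ is closed independently with probability $q$, and $G$ consists of the pairs $uv$ with a closed path. We take $\lambda=np$ and $q$ constant and write $a=\lambda q$. Then $G$ is sparse and $\mathbb E|E|\sim\lambda an/2$.

The natural groups are the neighborhoods in $G_p$. For large $\lambda$ they violate Definition 15, because a hidden edge $gv$ both places $v$ in the group of $g$ and places $g$ in the group of $v$. This redundancy accounts for the factor $2$ below.

**Theorem 18:** Fix $\varepsilon>0$ and $c>0$ with $c\ne1$, and let $\beta=c/(2npq)$. If the constant $npq$ is large enough in terms of $c$ and $\varepsilon$, the following hold for large $n$.

1) If $c>1$, some estimator has $\mathbb E|\hat E\,\triangle\,E|\le\varepsilon\,\mathbb E|E|$.
2) If $c<1$, every observer has $\mathbb E|\hat E\cap E|\le\varepsilon\,\mathbb E|E|$.

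**Lemma 19:** Let $a>1$, $1<c\le2$, $\beta=c/(2a)$ and $\xi=1/((c-1)\sqrt a)$. There is side information $Z$ with $H(Z)=O(n)$ and the following property. If $(G_p',G')$ is drawn from the conditional law of $(G_p,G)$ given $(Y_\beta,Z)$, then
$$\mathbb E|E(G_p)\triangle E(G_p')|\le12\xi\lambda n+o(n),\qquad\mathbb E|E(G)\triangle E(G')|\le26\xi\lambda an+o(n).$$

*Proof:* Number the half-edges of $G_p$ at each node at random. Let $\mathcal H$ be the set of half-edges and $\rho$ the involution that pairs them. For a half-edge $x$ at $g$ that leads to $v$, let $A_x$ be the set of nodes $w$ for which the path $v,g,w$ is closed. Let $\phi(x)$ be the multiset of their names. Given the edge $gv$, the size $|A_x|$ is $\mathsf{Bi}(n-2,pq)$, so
$$\mathbb E\sum_x\big||A_x|-a\big|\le\sqrt a\,\lambda n+o(n).\tag{10}$$
We may assume that all degrees of $G_p$ are at most $\log n$, as this fails with probability $n^{-\omega(1)}$.

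Let $Z$ record $\mathcal H$ and, for each half-edge $y$ at $v$, the mentions of patch $v$ that refer to $A_{\rho(y)}$. Then $H(Z)=O(n)$, and $(Y_\beta,Z)$ determines $\phi\circ\rho$. Draw a conditionally independent copy of the whole model and mark it with primes. The permutation $\alpha=\rho'\rho$ satisfies
$$\phi'\circ\alpha=\phi,\qquad\rho\alpha\rho=\alpha^{-1}.$$
Let $R$ be the expectation of $|\mathcal H|$ minus the number of cycles of $\alpha$. We describe $\rho$ in three stages. Lengths are expectations in units of $\log n$, up to $o(n)$.

1) Describe $\mathcal H$, $\phi$ and $\phi'$. In each copy, give the name at the far end of every half-edge, and the closures. The length is $2\beta\lambda n$.

2) Follow the cycles of $\alpha$, using one bit per step to say whether the cycle closes. At any other step, $\alpha(x)$ is one of the $y$ with $\phi'(y)=\phi(x)$. Since $\alpha$ is a bijection, their number is $m_x=|\{y:\phi(y)=\phi(x)\}|$.

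   Given $G_p$ and the closures, only $n^{o(1)}$ sets $A_y$ meet $A_x$. Any other one has the same names with probability at most $(\log n/K)^{|A_x|}$. So the conditional mean of $m_x$ is at most $n^{(1-\beta|A_x|)^++o(1)}$.

   We have $(1-\beta|A_x|)^+\le1-c/2+\beta\big||A_x|-a\big|$. Apply Jensen's inequality to $\log(1+m_xn^{c/2-1})$ and use (10). The length is at most $(1-c/2)R+\beta\sqrt a\,\lambda n$.

3) The map $\rho$ permutes the cycles of $\alpha$, and one value determines it on a cycle and on the image of that cycle. Cycles mapped to themselves cost $O(n)$ bits in total. The others come in pairs, so the length is at most $(\lambda n-R)/2$.

Since $H(G_p)=\frac12\lambda n\log n-O(n)$, the three lengths add up to at least $\lambda n/2-o(n)$. Thus
$$\frac{c-1}2R\le3\beta\sqrt a\,\lambda n+o(n),\qquad\text{and so}\qquad R\le6\xi\lambda n+o(n).$$
A half-edge has $\rho(x)\ne\rho'(x)$ exactly when $\alpha$ moves it, and in expectation $\alpha$ moves at most $2R$ half-edges. This proves the first bound.

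Suppose that $uv\in E(G)$ is generated by $g$, and that $\alpha$ fixes the half-edges from $g$ to $u$ and to $v$. Then $u$ and $v$ are neighbors of $g$ in $G_p'$. In $G'$, the node $u$ is joined to a neighbor of $g$ that bears the name of $v$. That neighbor is $v$, unless names repeat around $g$, which affects $o(n)$ edges. By (10),
$$\mathbb E|E(G)\setminus E(G')|\le\mathbb E\sum_{x:\,\alpha(x)\ne x}|A_x|+o(n)\le2aR+\sqrt a\,\lambda n+o(n).$$
The second bound follows by symmetry between the two copies. ∎

*Proof:* [Theorem 18] Put $\beta_0=1/(2a)$.

For $c>1$, choose $1<c_1<c_2<\min(c,2)$. At exponent $c_1\beta_0$, Lemma 19 gives an observer that lists all but a fraction $O(1/((c_1-1)\sqrt a))$ of the edges. Its list is discarded in the negligible event that it has more than $n\log^2n$ pairs. By Corollary 10(2), all but $o(n)$ of the listed edges belong to $E(F)$ for an optimal $F$ at $c_2\beta_0$. By Corollary 10(1), an estimator recovers them at $c\beta_0$ without side information, with $o(n)$ false pairs.

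For $c<1$, apply Lemma 19 with $c'=1+a^{-1/4}$. The implied constants below are absolute. Listing the differences between $G_p'$ and $G_p$ shows that
$$H(G_p\mid Y_{c'\beta_0})\le\big(O(\lambda a^{-1/4})+o(1)\big)\,n\log n.$$
By (1) and the definition of the cost,
$$c'\,\Phi(\beta_0)\ge\Phi(c'\beta_0)\ge\lambda/2-O(\lambda a^{-1/4})-o(1).$$
The partition $F_0$ into singletons has cost $\beta_0(1+\lambda a)+o(1)=\lambda/2+\beta_0+o(1)$. It is therefore $O(\lambda a^{-1/4})$-optimal at $\beta_0$.

Let $F'$ be built from an observer's list as in the proof of Corollary 10. Then $\Delta(F_0,F')=2|\hat E\cap E|$, and Theorem 9(2) gives
$$\mathbb E|\hat E\cap E|\le O\Big(\frac{a^{-1/4}}{1-c}\Big)\,\mathbb E|E|+o(n).$$
∎

## VI. Discussion

For sparse networks with uniform names, the feasibility of assembly reduces to a question about the network model: how much entropy remains once part of the solution is known. The edges inside the patches do not affect the exponent. In particular, sampling or deleting them before named egonets are released gives no protection at this scale.

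The results refine the view of [17] that short cycles make assembly easier. For known shapes and for well-mixed models, what counts is the overlap among the neighborhoods of a set of nodes. Triangles are one source of such overlap, but the square torus does better without any. Knowledge of the shape can also matter greatly: the exponent is $1/2$ for an unknown random $d$-regular graph and $1/d$ for any known $d$-connected one.

Several questions remain. We allow $o(n)$ errors, and we do not treat the critical exponents themselves. Our names are uniform and never misspelled. For $G(n,p;q)$ with small $npq$, we have only the variational description of Section III. Finally, we do not know whether the thresholds of Corollary 13 for expanders, or of Theorem 18, can be reached in polynomial time.

## Appendix

## VII. Useful Results

**Lemma 20:** [Donsker–Varadhan inequality] Let $U,W$ be finite random variables, and let $U'$ have the law of $U$ and be independent of $W$. For every real function $f$,
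$$I(U;W)\ge\mathbb Ef(U,W)-\log\mathbb E\,2^{f(U',W)}.$$

**Lemma 21:** Fix the graph, and consider a partition $\mathcal P$ of some patches or pieces. Suppose that different parts mention disjoint sets of nodes, and that $s$ nodes are mentioned in total. With names at exponent $\beta$,
$$\mathbb E\,n^{\beta\,\widehat{\operatorname{ov}}(\mathcal P)}\le s^s.$$

*Proof:* There are at most $s^s$ patterns of equalities among the $s$ names. A pattern with $j$ distinct names has probability at most $K^{j-s}$, and it forces $\widehat{\operatorname{ov}}(\mathcal P)\le s-j$. Finally, $n^\beta\le K$. ∎

## VIII. Proof of Lemma 4

*Proof:* For part 1, the selected blocks of size at most $L$ contain at most $L\delta n+o(n)$ mentions. All larger blocks together contain at most $\tau(L)n+o(n)$. This argument uses only the law of the block sizes.

For part 2, the sum is at most $nL\log L+2(\tau(L)+o(1))n\log n$ for every $L$. A block $B$ has at most $|B|^{|B|}$ partitions.

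For part 3, the degree sequence and the patches of size at most $L$ cost $O(n)$ bits. For the larger patches, identify every mention and list every edge of $G$ that meets a node they mention. By part 1, this costs
$$O\big(\tau(L)+\psi(\tau(L))+o(1)\big)\,n\log n$$
bits. Let $L\to\infty$. ∎

## IX. Proof of Proposition 16

*Proof:* In case 1, let the groups be the components. Given the graph before renumbering, the renumbering is determined by $\mathcal B$ and $\log n+O(1)$ bits per component. Hence $H(\mathcal B)\ge(n-\mathbb E|\mathcal B|)\log n-O(n)$, as required.

In case 2, the standard counts give $H(G)=\mathbb E|E|\log n-O(n)$. Let the groups be the edges whose endpoints have degree at most $L$. For large $L$, few edges are left out. These can be listed by endpoint with $\log n$ bits each and $O(n)$ further bits. Hence $H(\mathcal B)\ge\mathbb E|\mathcal B|\log n-O(n)$.

In case 3, take the union of independent families $\mathcal B_1,\mathcal B_2$ for the two graphs. The union and $O(n)$ further bits determine both families, so its entropy is at least $H(\mathcal B_1)+H(\mathcal B_2)-O(n)$. Deleting edges preserves every condition of Definition 15. ∎
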